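# A short proof of lower bounds for blockwise shrinkage wavelet estimates in the no-signal setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efromovich (2004) obtained non-asymptotic lower bounds for the risks of blockwise shrinkage wavelet estimates in a Gaussian model with zero signal. This article gives a simpler proof of his main theorem, which concerns the Efromovich-Pinsker estimate. The shrinkage factor is, up to a constant, the logarithmic derivative of a chi-squared density, so monotonicity bounds the risk from below by one exact integral. Neither integration by parts nor Stirling's formula is needed. The resulting bound holds for all block lengths and nonnegative thresholds, is stronger than the original, and is sharp up to an absolute factor. The same integral yields the original lower bounds for the James-Stein and Stein estimates.

*Key words and phrases:* Block thresholding, chi-squared distribution, lower bound, oracle, Stein shrinkage, wavelet.

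## 1. Introduction

A blockwise shrinkage estimate divides empirical wavelet coefficients into groups and multiplies each group by a factor that depends on its energy. The method goes back to Efromovich and Pinsker (1984); for wavelet versions see Donoho and Johnstone (1995), Hall *et al.* (1998) and Cai (1999). Efromovich (2004) examined the choice of blocks and thresholds by bounding from below the risk at the zero function. That function belongs to all the usual smoothness classes, so such bounds give necessary conditions for minimaxity.

Let us recall his setting. Let $\psi_{j,k}$, $j\ge j_0$, $1\le k\le 2^j$, be periodized orthonormal wavelets on $[0,1]$. As in that article, $\psi(2^jx-k)$ stands for $2^{-j/2}\psi_{j,k}(x)$. The function $f=\sum_{j,k}\theta_{j,k}\psi_{j,k}$ is estimated from

$$
\tilde\theta_{j,k}=\theta_{j,k}+(v/n)^{1/2}\xi_{j,k},\qquad j_0\le j\le J:=\lfloor\log_2(n/\ln n)\rfloor ,
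$$

where $v>0$ is known, $J\ge j_0$, and the $\xi_{j,k}$ are independent standard normal variables.

The indices of the $j$-th scale are partitioned into nonrandom blocks $T_{j,m}$ of lengths $L_{j,m}$. Put $S_{j,m}=(n/v)\sum_{k\in T_{j,m}}\tilde\theta_{j,k}^2$. All estimates considered here have the form

$$
\check f(x)=\sum_{j,m}W_{j,m}(S_{j,m})\sum_{k\in T_{j,m}}\tilde\theta_{j,k}\psi_{j,k}(x), \tag{1.1}
$$

where $\sum_{j,m}$ runs over all blocks of the scales $j_0\le j\le J$.

We omit the subscripts when a single block is discussed. The Efromovich-Pinsker (EP) estimate $\hat f$ uses the factor

$$
W(y)=w(y)\,I\big(y>(1+\lambda^2)L\big),\qquad w(y):=1-L/y, \tag{1.2}
$$

with a threshold $\lambda^2\ge0$. The Stein estimate $\bar f_S$ uses

$$
W(y)=\big(1-(1+\mu)L/y\big)_+ \tag{1.3}
$$

with $\mu\ge0$, and the case $\mu\equiv0$ is called Stein(0). The James-Stein estimate $\bar f_{JS}$ uses (1.3) with $\mu=-2/L$ and $L>2$.

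The benchmark is the oracle $\hat f^*$. Its factor is $\Theta/(\Theta+v/n)$, where $\Theta$ is the average of $\theta_{j,k}^2$ over the block. In the no-signal setting $f=f_0\equiv0$, the oracle vanishes.

The main result of Efromovich (2004), Theorem 2.1, states that for $f=f_0$ and an absolute constant $C>0$,

$$
\begin{aligned}
E(\hat f(x_0)-\hat f^*(x_0))^2&=E(\hat f(x_0)-f_0(x_0))^2\\
&>Cn^{-1}v\sum_{j,m}\left[\frac{\lambda_{j,m}^2}{1+\lambda_{j,m}^2}+\frac1{(1+\lambda_{j,m}^2)^2L_{j,m}}\right]\frac1{L_{j,m}^{1/2}}\\
&\qquad\times e^{j\ln2-[\lambda_{j,m}^2-\ln(1+\lambda_{j,m}^2)]L_{j,m}/2}\sum_{k\in T_{j,m}}\psi^2(2^jx_0-k).
\end{aligned}\tag{1.4}
$$

The strict inequality presumes that at least one of the wavelets involved is nonzero at $x_0$, since otherwise both sides vanish.

The aim of this article is a simpler proof of (1.4). The normalized risk of one coefficient equals $\int W^2q$, where $q$ is the chi-squared density with $L+2$ degrees of freedom. This density satisfies $wq=-2q'$, and $w$ is increasing. Hence, for any $b\ge(1+\lambda^2)L$,

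$$
\int_0^\infty W^2q\ \ge\ w(b)\int_b^\infty wq\ =\ 2w(b)q(b). \tag{1.5}
$$

It remains to choose $b$ and to bound the height of $q$ by Chebyshev's inequality.

Section 2 states the results. Section 3 compares the argument with earlier work and draws some consequences, and Section 4 concludes. Complete proofs are given in the Appendix.

## 2. Lower bounds

Throughout this section $f=f_0$, except in Remark 2.1. Fix $x_0\in[0,1]$. For $L\ge1$ and $t\ge0$ define

$$
h(t)=t-\ln(1+t),\qquad B(L,t)=\left[\frac t{1+t}+\frac1{L^{1/2}}\right]\frac{e^{-Lh(t)/2}}{L^{1/2}},
$$

and set $\Psi_{j,m}(x)=\sum_{k\in T_{j,m}}\psi_{j,k}^2(x)$.

**THEOREM 2.1.** *For any blocks and any thresholds $\lambda_{j,m}^2\ge0$, the EP estimate satisfies*

$$
E(\hat f(x_0)-\hat f^*(x_0))^2=E(\hat f(x_0)-f_0(x_0))^2\ge\frac v{28n}\sum_{j,m}B(L_{j,m},\lambda_{j,m}^2)\Psi_{j,m}(x_0). \tag{2.1}
$$

*The inequality is strict unless all $\Psi_{j,m}(x_0)$ are zero.*

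Note that $L^{-1/2}\ge(1+t)^{-2}L^{-1}$ and $\psi_{j,k}^2(x_0)=e^{j\ln2}\psi^2(2^jx_0-k)$. Thus Theorem 2.1 contains (1.4), with $C=1/28$.

**COROLLARY 2.1.** *Suppose that $L_{j,m}\equiv L_j$, $\lambda_{j,m}^2\equiv\lambda_j^2$ and $\sum_{k=1}^{2^j}\psi^2(2^jx_0-k)\ge c^*>0$ for $j_0\le j\le J$. Then both risks in (2.1) exceed*

$$
\frac{c^*v}{28n}\sum_{j=j_0}^J2^jB(L_j,\lambda_j^2).
$$

**COROLLARY 2.2.** *For any blocks and any nonnegative thresholds,*

$$
E\int_0^1(\hat f-\hat f^*)^2dx=E\int_0^1(\hat f-f_0)^2dx>\frac v{28n}\sum_{j,m}L_{j,m}B(L_{j,m},\lambda_{j,m}^2). \tag{2.2}
$$

*If $L_{j,m}\equiv L_j$ and $\lambda^2_{j,m}\equiv\lambda_j^2$, the last sum equals $\sum_{j=j_0}^J2^jB(L_j,\lambda_j^2)$.*

The next two theorems contain Theorems 2.2 and 2.3 of Efromovich (2004).

**THEOREM 2.2.** *Theorem 2.1 and Corollaries 2.1–2.2 hold for the James-Stein and Stein(0) estimates with $B(L,\lambda^2)$ replaced by $B(L,0)=1/L$.*

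The original bounds have $L^{-3/2}$ in place of $1/L$.

**THEOREM 2.3.** *Let $\mu_{j,m}\ge0$, and let $\gamma_{j,m}\ge0$ be arbitrary. Theorem 2.1 and Corollaries 2.1–2.2 hold for the Stein estimate with $1/28$ replaced by $1/7$ and $B(L,\lambda^2)$ replaced, in each block, by*

$$
\frac{\gamma^2}{(1+\gamma+\mu)^2}\,\frac{e^{-Lh(\gamma+\mu)/2}}{L^{1/2}}.
$$

*In the assertions where parameters are constant within a scale, this is required of $L$, $\mu$ and $\gamma$.*

The following complement is not used in the proofs of the lower bounds. It shows that only the constant in Theorem 2.1 can be improved.

**PROPOSITION 2.1.** *For the EP estimate, the risks in (2.1) and (2.2) are at most the respective right sides with $1/28$ replaced by $2$.*

*Remark 2.1.* Suppose only that $\theta_{j,k}=0$ whenever $\psi_{j,k}(x_0)\ne0$, so that the series for $f$ vanishes at $x_0$. Then all the pointwise lower bounds above remain valid for $E(\check f(x_0)-f(x_0))^2$. They remain valid for the distance to the oracle if, in addition, every block with $\Psi_{j,m}(x_0)>0$ is free of signal.

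This is the extension in Remark 2.2 of Efromovich (2004), except that the additional condition for the oracle is not stated there. Some such condition is needed. If each of those blocks contains a coefficient that tends to infinity, then the factors of both the estimate and the oracle tend to one, and their distance at $x_0$ tends to zero.

## 3. Discussion of results

### 3.1 *Relation to earlier proofs*

The proof in Efromovich (2004) expands the squared shrinkage factor and obtains three truncated chi-squared moments, one of them of negative order. Two integrations by parts make the tail probabilities cancel, and a third bounds the remainder. Robbins' form of Stirling's formula then removes the gamma function.

In the present proof the square is never expanded. Line (1.5) replaces the three moments, the three integrations by parts and the cancellation. The normalizing constant of the density is never written down, so no estimate of the gamma function is needed.

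Several ingredients are borrowed.

- The reduction to one coefficient by symmetry, and the comparison of the James-Stein and EP factors, come from Efromovich (2004). So does the device of raising the threshold, which he uses for the Stein estimate.
- The equation $wq=-2q'$ is Pearson's equation for a gamma density. Its integrated form is the gamma analogue of de Moivre's mean deviation identity (see Diaconis and Zabell (1991)), and is equivalent to (A.3) of Efromovich (2004).
- Bounding the maximum of a density from below through its variance is a standard argument.

The simplification comes from recognizing $w$ as the EP factor itself, so that a single use of the identity suffices.

One could instead start from $\int W^2q\ge w^2(b)P(\chi^2_{L+2}>b)$ and quote a sharp tail bound, such as those of Inglot and Ledwina (2006) or Inglot (2010). This only moves the work into the quoted result. Cruder tail bounds are not enough. For instance, those of Zhang and Zhou (2020) have an unspecified constant in the exponent, whereas (1.4) has the exact exponent. Keeping one factor $w$ under the integral in (1.5) avoids tail probabilities altogether.

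The 2004 proof is the only earlier proof of (1.4) known to us. The lower-bound approach was continued in Efromovich (2005, 2007); we have not been able to consult the proofs in those two articles.

### 3.2 *James-Stein and Stein(0) estimates*

Let $N$ be the total number of blocks. By Theorem 2.2, the mean integrated squared error of either estimate at $f_0$ exceeds $vN/(28n)$. That a James-Stein block has risk of order $v/n$ at zero is familiar; see Donoho and Johnstone (1995) and Donoho *et al.* (2013). Here it comes out as the case $\lambda^2=0$ of the general bound, and it tightens the necessary conditions of Efromovich (2004).

Indeed, let $j_0$ be fixed. Every scale contains a block, so $N\ge J-j_0+1$ and the risk is at least of order $\ln(n)/n$. Hence no choice of blocks confined to single scales gives the rate $n^{-1}$ at $f_0$. Further, the original bound leaves open the rate $\ln(n)/n$ for blocks of length of order $2^{2j/3}$. For such blocks $N$ is of order $(n/\ln n)^{1/3}$, so that rate is not attained.

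### 3.3 *EP estimate*

Corollary 2.2 and Proposition 2.1 give a condition that is both necessary and sufficient. For fixed $v$, the mean integrated squared error of the EP estimate at $f_0$ is $O(n^{-1})$ if and only if $\sum_{j,m}L_{j,m}B(L_{j,m},\lambda_{j,m}^2)$ is bounded in $n$.

The gain over (1.4) concerns small thresholds. If $\lambda^2\ge L^{-1/2}$, the contribution of a block to (1.4) already has the correct order. If $\lambda^2=0$, it is too small by the factor $L^{1/2}$.

## 4. Conclusion

The no-signal lower bounds for the EP, James-Stein and Stein estimates all follow from one exact integral. For each estimate it suffices to compare the squared shrinkage factor with $1-L/y$ on a half-line. For the EP estimate this comparison determines the no-signal risk up to an absolute factor, uniformly over blocks and thresholds.

## Appendix: Proofs

**PROOF OF THEOREM 2.1.** The equality in (2.1) holds because $\hat f^*=f_0=0$. The inequality is proved in three steps, of which the first two apply to any of the estimates (1.1).

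*Step 1. Reduction to one coefficient.* The estimated coefficients are $(v/n)^{1/2}W_{j,m}(S_{j,m})\xi_{j,k}$, where $S_{j,m}=\sum_{k\in T_{j,m}}\xi_{j,k}^2$. Changing the sign of one $\xi_{j,k}$ preserves the joint law of the noise, changes the sign of that coefficient, and leaves all other coefficients unchanged. Hence distinct coefficients are orthogonal.

Within a block, exchangeability gives

$$
r:=E\{W^2(S)\xi_k^2\}=L^{-1}E\{W^2(S)S\}=\int_0^\infty W^2(y)q(y)\,dy .
$$

Here $q(y)$ is $y/L$ times the $\chi^2_L$ density. It has integral one and is proportional to $y^{L/2}e^{-y/2}$, so it is the $\chi^2_{L+2}$ density. Therefore

$$
E\check f^2(x_0)=\frac vn\sum_{j,m}r_{j,m}\Psi_{j,m}(x_0). \tag{A.1}
$$

*Step 2. An exact integral.* Differentiation gives $wq=-2q'$, so $q$ is maximal at $y=L$. Its variance is $2(L+2)\le6L$. By Chebyshev's inequality, the interval of length $8L^{1/2}$ centered at the mean has probability at least $1-6/16=5/8$. Thus $8L^{1/2}q(L)\ge5/8$, and so $2q(L)>L^{-1/2}/7$. For every $s\ge0$ we get

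$$
\int_{(1+s)L}^\infty wq\,dy=2q\big((1+s)L\big)=2q(L)e^{-Lh(s)/2}>\frac{e^{-Lh(s)/2}}{7L^{1/2}}. \tag{A.2}
$$

*Step 3. Choice of $s$.* Write $t=\lambda^2$ and take $s=\max(t,L^{-1/2})$. For $y>(1+s)L$ the EP factor satisfies $W(y)=w(y)\ge s/(1+s)$. Hence (A.2) yields

$$
r>\frac s{1+s}\,\frac{e^{-Lh(s)/2}}{7L^{1/2}}.
$$

The ratio $s/(1+s)$ is at least $t/(1+t)$ and at least $L^{-1/2}/2$. It is therefore at least $[t/(1+t)+L^{-1/2}]/3$.

Since $0\le h(u)\le u^2/2$ for $u\ge0$, and $s$ equals either $t$ or $L^{-1/2}$, we also have $h(s)\le h(t)+1/(2L)$. Using $e^{-1/4}>3/4$, we conclude that

$$
r>\frac17\cdot\frac13\cdot\frac34\,B(L,t)=\frac{B(L,t)}{28}. \tag{A.3}
$$

Substitution in (A.1) proves Theorem 2.1.

**PROOF OF COROLLARIES 2.1–2.2.** For Corollary 2.1, use $\sum_m\Psi_{j,m}(x_0)\ge c^*2^j$ in (2.1). For Corollary 2.2, integrate (A.1) over $x_0$ using $\int_0^1\Psi_{j,m}dx=L_{j,m}$, and apply (A.3). Its last assertion follows from $\sum_mL_{j,m}=2^j$. The corollaries are proved.

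**PROOF OF THEOREM 2.2.** The Stein(0) factor is the EP factor with $\lambda^2=0$, and the James-Stein factor is at least as large. Thus (A.3) gives $r>1/(28L)$ for both. Now use (A.1) as before. Theorem 2.2 is proved.

**PROOF OF THEOREM 2.3.** Take $s=\gamma+\mu$. For $y>(1+s)L$ we have $W(y)\ge\gamma/(1+s)$ and $0<w(y)<1$. Hence $W^2>\gamma^2(1+s)^{-2}w$ on this half-line; for $\gamma=0$ this just says that $W>0$. By (A.2),

$$
r>\frac{\gamma^2}{(1+s)^2}\,\frac{e^{-Lh(s)/2}}{7L^{1/2}}.
$$

Use this in place of (A.3). Theorem 2.3 is proved.

**PROOF OF PROPOSITION 2.1.** Put $t=\lambda^2$ and $a=(1+t)L$. Integrating by parts, and noting that $w'(y)=L/y^2\le1/L$ for $y\ge L$, we get

$$
r=-2\int_a^\infty wq'\,dy\le\frac t{1+t}\,2q(L)e^{-Lh(t)/2}+\frac2L\int_a^\infty q\,dy .
$$

For the first term,

$$
2q(L)=\int_L^\infty wq\,dy=E(\chi_L^2/L-1)_+\le(2/L)^{1/2}.
$$

For the second, $(\ln q)'=-w/2$ is decreasing, so $q(a+u)/q(a)\le q(L+u)/q(L)$ for $u\ge0$. Integration over $u$ gives

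$$
\int_a^\infty q\,dy\le q(a)/q(L)=e^{-Lh(t)/2}.
$$

Hence $r\le2B(L,t)$. This, together with (A.1) and its integral over $x_0$, proves Proposition 2.1.

**PROOF OF REMARK 2.1.** Only indices with $\theta_{j,k}=0$ contribute to $\check f(x_0)$. The sign-change argument of Step 1 applies to them, so their estimated coefficients are still orthogonal.

For such an index, $S=\xi_k^2+R$, where $R$ is independent of $\xi_k$ and is a possibly noncentral chi-squared variable with $L-1$ degrees of freedom ($R=0$ if $L=1$). Thus $R$ is stochastically at least as large as under $f_0$. The factors (1.2) and (1.3) are nonnegative and nondecreasing, so $E\{W^2(S)\xi_k^2\}\ge r$. Consequently (A.1) holds with "$\ge$", which is all that the pointwise lower bounds require.

Under the additional condition, $\hat f^*(x_0)=0=f(x_0)$, so the two risks coincide. Remark 2.1 is verified.
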